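# Knockout-Muse: Minimax rates for teaming an AI with a greedy human expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an AI can accelerate black-box optimization by teaming with an expert who has a good model of the objective, cannot state it, and may never explore. The AI sees only experimental results and the expert's recommendations. For every class of objectives, we show that the team's minimax regret exponent, down to $1/2$, is set by a problem with no expert in it: sampling designs that beat a given suboptimal one. An improvement of size $\alpha$ must be sampled about $\alpha^{-2}$ times if results are shared at once, as in BO-Muse. About $\alpha^{-1}$ samples suffice if the AI may report true results out of order, and one suffices if it may ask what-if questions.

The upper bound comes from a knockout tournament judged by the expert, and holds for penalized least-squares experts with arbitrary unknown model classes. We compute the exponents for Hölder and Matérn objectives. With immediate sharing, no team beats the AI's own exponent in the worst case. With reordering alone, the team is polynomially faster than either member, for every smoothness and dimension.

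## 1 Introduction

Bayesian optimization (BO) designs expensive experiments from a generic model of the objective, and pays for this generality in samples. A domain expert often has a much smaller model. However, her model is tacit, and she tends to exploit it rather than test it. The AI alone is therefore slow, while the expert alone may never converge.

Gupta et al. (2023) proposed BO-Muse to combine the two without extracting the expert's knowledge. Each batch contains one experiment chosen by the expert and one chosen by an exploratory AI, and both results are shared. Their aim is a team that converges faster than either member. Their theorem bounds the average regret by $\ln M_{-\theta}(e^a,e^b)$, where $M_{-\theta}$ is a power mean and $a,b$ are GP-UCB bounds for the two kernels. For fixed finite $\theta$, this is asymptotic to $(a+b)/2$ as $a,b\to0$, so it has the order of the slower member. The motivating question thus remains open. Can an AI that knows nothing of the expert's model obtain that model's rate from an expert who does not explore?

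We answer this question for three protocols: that of BO-Muse, one in which the AI may delay reporting its own results, and one in which it may ask hypothetical questions. The AI does not have to locate the optimum. It only has to sample designs that beat the expert's current favorite, and in the last two protocols it need not be able to recognize them.

Our contributions are:

- An algorithm, Knockout-Muse, which makes a greedy expert no-regret without knowing her model or its complexity $\Gamma$ (Theorem 1). With $N$ designs, $S$ batches and delayed reporting, her regret is $\tilde O(\Gamma\sqrt S+\Gamma^2N)$. The protocol of BO-Muse forces order $\sqrt{NS}$.
- A converse for every class of objectives, which gives a necessary and sufficient condition for each regret exponent of at least $1/2$ (Theorem 2 and Corollary 1).
- The exact exponents of all three protocols for Hölder and Matérn objectives (Theorem 3).

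## 2 Background

### 2.1 Human machine partnerships

Expert input to BO has taken the form of priors on the optimum (Hvarfner et al., 2022), comparisons (Adachi et al., 2024; Haltia et al., 2026) and accept/reject labels (Xu et al., 2024). The typical guarantee, as in Xu et al., is that advice does not worsen the rate of ordinary BO. In the assistive bandit of Chan et al. (2019), the human holds private rewards. Here the AI sees every outcome, and the human holds a private model.

Slivkins et al. (2025) characterize when an unaided greedy least-squares learner fails, and our converse uses their idea of a decoy. Incentivized exploration steers myopic agents by controlling what they see (Kremer et al., 2014). The closest work there is Immorlica et al. (2020), who show subhistories chosen in advance to frequentist agents and recover the optimal rate for a constant number of arms. Their benchmark is what the principal could achieve alone. Our AI must do better than that, using structure that only the agent knows. Manipulating rewards or data order has also been studied as an attack (Jun et al., 2018; Shumailov et al., 2021).

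### 2.2 Bayesian optimization and structured bandits

GP-UCB with a known kernel of maximum information gain $\gamma$ has regret $\tilde O(\gamma\sqrt S)$ (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). For objectives of smoothness $\nu$ in dimension $d$, the minimax regret of a single learner is $\tilde\Theta(S^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Liu et al., 2021). For general model classes, information gain is replaced by the eluder dimension (Russo and Van Roy, 2013), which we use in the form of Gentile et al. (2022) and Agarwal et al. (2023).

We borrow several further ideas. Biasing a fit toward high rewards produces optimism (Kumar and Becker, 1982; Zhang, 2022). Artificial observations can probe or perturb a regression oracle (Foster et al., 2018; Kveton et al., 2019). Those methods control the fit or read its predictions, whereas we observe only a maximizer. Our tournament divides its budget as in sequential halving (Karnin et al., 2013), and driving a learner by counterexamples goes back to Angluin (1988). To our knowledge, the expert-judged match, the characterization and the exponents for the two new protocols have not appeared before.

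## 3 The Human Optimization Model

The objective $f^\star:\mathbb X\to[-1,1]$ attains its maximum, and $\Delta(x)=\max f^\star-f^\star(x)$ is the gap of a design $x$. The $t$-th experiment returns $f^\star(x_t)+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. We fix a horizon of $S\ge3$ batches of two experiments, write $\Lambda=\log_2(4S)$, and assume measurability throughout.

The expert has a class $\mathcal F$ of functions on $\mathbb X$ and a penalty $P\ge0$. On a dataset $\mathbb D$, she scores a model by
$$\mathcal L_{\mathbb D}(g)=P(g)+\sum_{(x,y)\in\mathbb D}(g(x)-y)^2 .$$
Given $\Gamma\ge\ln S$ and designs $x_1,x_2,\dots$, put
$$e_g=g-f^\star,\qquad Z_t(g)=\Gamma+P(g)+\sum_{i\le t}e_g(x_i)^2,\qquad w_t^2(x)=\sup_{g\in\mathcal F}\frac{e_g(x)^2}{Z_t(g)} .$$
The width $w_t$ plays the part of a posterior standard deviation. We call $\iota_t=\min\{1,w_{t-1}^2(x_t)\}$ the *novelty* of experiment $t$.

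**Definition 1.** The expert has *complexity* $\Gamma$ if the following hold.

- **(A1)** On every dataset, she recommends a maximizer of some $g\in\mathcal F$ with $\mathcal L_{\mathbb D}(g)\le\inf_{\mathcal F}\mathcal L_{\mathbb D}+\Gamma$. Her choice may depend on the past in any way.
- **(A2)** Some $g^\#\in\mathcal F$ has $P(g^\#)+2S\|g^\#-f^\star\|_\infty^2\le\Gamma$.
- **(A3)** Every sequence of $2S$ designs has $\sum_t\iota_t\le\Gamma$.
- **(A4)** For every adaptive choice of $2S$ designs, with probability at least $1-1/S$, we have $|\sum_{i\le t}\xi_ie_g(x_i)|\le\sqrt{\Gamma Z_t(g)}$ for all $t\le 2S$ and $g\in\mathcal F$.

The definition requires neither exploration nor linear structure. It includes Gaussian process (GP) experts of the kind used in BO-Muse.

**Proposition 1.** *Let the expert use a GP with unit noise variance, prior mean $|\mu_0|\le3$, and a kernel $\hat K$ with separable RKHS and maximum information gain $\hat\gamma$ over $2S$ points. Let her maximize $\hat\mu+\hat\beta^{1/2}\hat\sigma$, where $\hat\beta\in[0,\bar\beta]$ may vary. If some $g^\#$ has $\|g^\#-\mu_0\|_{\hat K}\le B$ and $\|g^\#-f^\star\|_\infty\le\hat\epsilon$, then she has complexity*
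$$\Gamma=\bar\beta+B^2+2S\hat\epsilon^2+4\hat\gamma+O(\ln S).$$

For linear, polynomial or squared-exponential kernels on a fixed number of private features, $\hat\gamma$ is polylogarithmic in $S$.

## 4 Framework

The AI knows a class $\mathcal G$ of objectives containing $f^\star$. It does not know $\mathcal F$, $P$ or $\Gamma$. In batch $s$, the expert reads a notebook of results and recommends $\hat x_s$, while the AI chooses $\breve x_s$. Both are run, and the AI sees both designs and outcomes. The expert's results enter the notebook at once, and nothing is ever altered or removed. We index three protocols by $p$.

- **Open ($p=2$).** The AI's results also enter at once. This is the protocol of BO-Muse.
- **Delayed ($p=1$).** The AI decides when each of its own results enters.
- **What-if ($p=0$).** All results enter at once. Once per batch, the AI may name two imaginary results and hear what the expert would recommend if they were added. They are then discarded.

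We consider the batch regret of Gupta et al. and the expert's own regret,
$$R_S=\sum_{s\le S}\min\{\Delta(\hat x_s),\Delta(\breve x_s)\}\ \le\ \hat R_S=\sum_{s\le S}\Delta(\hat x_s).$$
Our upper bounds are for $\hat R_S$ and our lower bounds are for $R_S$. Both are expressed through the following single-player problem.

**Definition 2.** A *challenger* with budget $T$ is a randomized algorithm that is given a design $x_0$ and adaptively runs $T$ experiments $z_1,\dots,z_T$. With margins $\alpha_t=f^\star(z_t)-f^\star(x_0)$, its *score* is
$$\sum_{t:\ \alpha_t\ge T^{-1/2}}\alpha_t^{\,p}.$$
It has *radius* $\varepsilon\ge0$ if, for every $f^\star\in\mathcal G$ and every $x_0$ with $\Delta(x_0)>\varepsilon$, its score is at least $1$ with probability at least $1/2$. We write $\varepsilon_p(T)$ for the infimum of the attainable radii.

The challenger is not asked to identify which experiments scored.

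### 4.1 The Knockout-Muse Algorithm

Algorithm 1 lists the AI's experiments, one per batch. The expert makes her own recommendations throughout. Results are reported at once, except during a delayed match.

> **Algorithm 1 (Knockout-Muse).** Input: a challenger for each budget $T=2,4,8,\dots$
>
> In epoch $j=1,2,\dots$, let $E=4^j$. For all powers of two $2\le T\le n\le E$, play the following *round* $E/n$ times.
>
> 1. Spend one batch, with any experiment, to hear the expert's recommendation $x_0$. Then run $x_0$ $n$ times.
> 2. Run the challenger with budget $T$ from $x_0$. Shuffle its $T$ designs uniformly, keeping repetitions.
> 3. For each $K=2,4,\dots,T$, hold a *tournament* among the first $K$ shuffled designs. At levels $\ell=1,\dots,\log_2K$:
>    - (a) Share $n$ experiments equally among the survivors, one survivor after another.
>    - (b) Pair the survivors uniformly at random, and replace each pair by the winner of its *match*.
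>
>    End each tournament by running its last survivor $n$ times.

A match between $a$ and $b$ at level $\ell$ depends on the protocol.

- **Open.** The entrant with the larger mean in step 3(a) wins.
- **Delayed.** Let $m=\ell\min\{\sqrt E,n/K\}$. Run $m$ pairs of experiments at $a$, and then $m$ pairs at $b$. When a pair is complete, report its better result and hold back the other. The winner is the expert's recommendation in the next batch, during which the AI reruns $a$. Then report everything.
- **What-if.** Let $m=\ell\sqrt E$. Rerun $a$, and ask about the imaginary results $(a,m/\sqrt\pi)$ and $(b,m/\sqrt\pi)$. The answer is the winner.

In the last two cases, the winner may be neither $a$ nor $b$. No result is held back for more than $O(\sqrt S\log S)$ batches.

### 4.2 Convergence and Regret Bounds

**Theorem 1.** *In any of the three protocols, run Algorithm 1 with challengers of radii $\varepsilon(T)$. For every $S\ge3$, every $f^\star\in\mathcal G$ and every expert of complexity $\Gamma$,*
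$$\mathbb E\hat R_S\le C\Lambda^{11}\Big(\Gamma\sqrt S+\Gamma^2\max_{2\le T\le S/\Gamma^2}T\varepsilon(T)\Big).$$
*Here $C$ is an absolute constant, $T$ ranges over powers of two, and an empty maximum is zero.*

The first term is the usual GP-UCB bound for a learner who knows the expert's kernel. The second is the cost of challenging her.

The proof, given in the appendix, rests on the following observation. A delayed or what-if match adds roughly $-2\lambda(g(a)+g(b))$ to the expert's loss, where $\lambda=m/\sqrt\pi$. She therefore acts optimistically about both entrants. The AI cannot read her optimistic values, but the winner inherits that of $a$, up to an error governed by the width of $b$. Replication and random pairing keep this error small. The tournament thus condenses $K$ candidates into one, which the AI can afford to test thoroughly. If some candidate was better than $x_0$, the round must contain appreciable novelty, and (A3) permits only $\tilde O(\Gamma)$ such rounds.

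Conversely, every successful policy contains a challenger.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for every class $\mathcal G$, protocol $p$ and horizon $S\ge3$. Suppose a policy has $\mathbb ER_S\le V$ for all $f^\star\in\mathcal G$ and all greedy GP experts with a rank-one kernel and complexity $C_0\ln S$. Then*
$$\varepsilon_p(4S)\le\max\{12V/S,\ 3/\sqrt S\}.$$

Take $C_0$ sufficiently large. Let $V_p(S)$ be the infimum over policies of the worst-case value of $\mathbb ER_S$, over $f^\star\in\mathcal G$ and experts of complexity $C_0\ln S$.

**Corollary 1.** *For every $\mathcal G$, every $p$ and every $0<\kappa\le1/2$,*
$$V_p(S)=\tilde O(S^{1-\kappa})\quad\Longleftrightarrow\quad\varepsilon_p(T)=\tilde O(T^{-\kappa}).$$
*When these hold, a single policy has $\mathbb E\hat R_S=\tilde O(\Gamma\sqrt S+\Gamma^{2\kappa}S^{1-\kappa})$ for all horizons and all experts of any complexity $\Gamma$.*

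*Proof.* For one direction and the last claim, apply Theorem 1 with radii $\varepsilon_p(T)+1/T$. For the other, apply Theorem 2 and note that $\varepsilon_p$ is nonincreasing, since padding a challenger cannot lower its score. ∎

## 5 Rates for Standard Classes

Let $\mathcal C^\nu$ be a Hölder ball on $[0,1]^d$. Its members satisfy $|f|\le1$, their derivatives up to order $k=\lceil\nu\rceil-1$ are bounded by a fixed positive constant, and those of order $k$ are $(\nu-k)$-Hölder with that constant.

**Theorem 3.** *(a) Let $\mathcal G=\mathcal C^\nu$ with $\nu>0$, or let $\mathcal G$ be the unit ball of the Matérn-$\nu$ RKHS on $[0,1]^d$ with $\nu$ not an integer. Put $\omega=\min\{\nu,2\}$. Then*
$$V_p(S)=\tilde\Theta(S^{1-\kappa_p}),\qquad \kappa_p=\min\Big\{\frac12,\ \frac{\nu}{2\nu+d}\cdot\frac{d+2\omega}{d+p\,\omega}\Big\}.$$

*(b) Let $\mathcal G$ contain all objectives on $N$ designs, where $N\le S$ and $N$ exceeds an absolute constant. Then $V_2(S)=\tilde\Theta(\sqrt{NS})$ and $V_1(S)=\tilde\Theta(\sqrt S+N)$.*

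The exponent $\kappa_2$ is that of the AI alone. Hence no choice of acquisition function improves the worst-case exponent in the open protocol. The other two exponents exceed $\kappa_2$ for every $\nu$ and $d$. The experts constructed for Theorem 2 have linear regret when left alone, so in these protocols the team is polynomially faster than both of its members.

| Objective class | Expert alone | AI alone, or open | Delayed | What-if |
|---|---|---|---|---|
| Lipschitz, $d=2$ | $S$ | $S^{3/4}$ | $S^{2/3}$ | $S^{1/2}$ |
| Matérn-5/2, $d=2$ | $S$ | $S^{9/14}$ | $S^{1/2}$ | $S^{1/2}$ |
| Matérn-5/2, $d=6$ | $S$ | $S^{17/22}$ | $S^{63/88}$ | $S^{41/66}$ |

*Table 1: Worst-case regret, up to logarithmic factors.*

## 6 Conclusion

We have characterized the regret exponents available to an AI working with a greedy expert whose model it cannot see. The expert's model pays for separating signal from noise, and the AI pays for sampling something better than her favorite. That cost depends on how evidence reaches her. For smooth objectives, changing only the order of true results yields a polynomial gain that no choice of experiments can guarantee.

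## A Appendix

Positive constants $C,c$ may change from line to line. They are absolute except in A.6, where they may depend on the smoothness class.

### A.1 Notes on the Human Model

We use the following self-normalized bound (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). Let $\phi_t$ be predictable vectors in a separable Hilbert space, and let $A_t=I+\sum_{i\le t}\phi_i\otimes\phi_i$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\xi_i\phi_i\Big\|^2_{A_t^{-1}}\le\ln\det A_t+2\ln(1/\delta).\tag{1}$$

*Proof of Proposition 1.* Take $\mathcal F=\mu_0+\mathcal H_{\hat K}$ and $P(g)=\|g-\mu_0\|_{\hat K}^2$. Then (A2) is immediate. The models within $\hat\beta$ of the minimum loss form an ellipsoid with upper envelope $\hat\mu+\hat\beta^{1/2}\hat\sigma$. The model that touches this envelope at the recommended design is maximized there, which gives (A1).

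Consider the kernel $\hat K+(\mu_0-f^\star)\otimes(\mu_0-f^\star)$, with feature map $\phi$, and let $\phi_i=\phi(x_i)$. Each $e_g$ lies in its RKHS with squared norm at most $P(g)+1$, so $\|e_g\|_{A_t}^2\le Z_t(g)$. The added kernel has rank one and $|\mu_0-f^\star|\le4$, so $\ln\det A_t\le2\hat\gamma+\ln(1+32S)$. Cauchy–Schwarz and (1) now give (A4).

Cauchy–Schwarz also gives $w_t(x)\le\|\phi(x)\|_{A_t^{-1}}$. Since $\min\{1,u\}\le2\ln(1+u)$,
$$\sum_t\iota_t\le2\sum_t\ln\big(1+\|\phi_t\|^2_{A_{t-1}^{-1}}\big)=2\ln\det A_{2S},$$
which gives (A3). ∎

### A.2 Mathematical Preliminaries

Number the experiments by $x_{2s-1}=\hat x_s$ and $x_{2s}=\breve x_s$. The definitions give three facts:

- $|e_g(x)|\le w_t(x)\sqrt{Z_t(g)}$, and $w_t$ is nonincreasing in $t$.
- $w_t^2(x)\le1/n$ once $x$ has been run $n$ times.
- $Z_t(g^\#)\le2\Gamma$ for $t\le2S$.

The schedule of Algorithm 1 is deterministic. In the delayed protocol, step 3(a) at level $\ell$ runs each survivor $2^{\ell-1}n/K\ge m$ times. The matches of one tournament take at most $\sum_\ell K2^{-\ell}(4\ell n/K+1)\le10n$ batches in every protocol. Epoch $j$ therefore lasts between $E$ and $Cj^4E$ batches. An epoch that begins by batch $S$ has $E\le4S$, and hence $\ell\le2j\le\Lambda$ and $m\le2\Lambda\sqrt S$.

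Let $\Omega$ be the event that, up to batch $S$:

1. the inequality in (A4) holds;
2. every sum of $k$ consecutive noise terms of the AI has absolute value at most $3\sqrt{k\ln S}$;
3. for any $k$ consecutive pairs of such terms, the sum of the pair minima is within $3\sqrt{k\ln S}$ of $-k/\sqrt\pi$.

The minimum of two independent standard normals has mean $-1/\sqrt\pi$. Each sum in items 2 and 3 is a $\sqrt k$-Lipschitz function of the noise, so by Gaussian concentration it violates its bound with probability at most $2S^{-9/2}$. There are at most $2S^2$ such sums. Hence $\Pr(\Omega^c)\le2/S$.

Consider the dataset read by the expert after $t=2s-2$ experiments. Up to a term that does not depend on $g$, her loss is
$$\tilde{\mathcal L}(g)=Z_t(g)-k_ae_g(a)^2-k_be_g(b)^2-2\sum_{i\le t}\xi_ie_g(x_i)-2u_ae_g(a)-2u_be_g(b).\tag{2}$$
During a delayed match, $k_a\le m$ counts the results held back for entrant $a$, and $-u_a$ is the sum of their noise terms. In a what-if question, $k_a=-1$ and $u_a=m/\sqrt\pi-f^\star(a)$. The same applies to $b$. For all other datasets, these four coefficients vanish.

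We first show that the delays do little harm to the expert's fit.

**Lemma 1.** *Let $g_s$ be the model behind $\hat x_s$. On $\Omega$, we have $Z_{2s-2}(g_s)\le C\Gamma$ whenever nothing is held back, and $\sum_{s\le S}Z_{2s-2}(g_s)\le C\Lambda^2\Gamma S$.*

*Proof.* Put $q=\sqrt\Gamma+m(w_t(a)+w_t(b))$ during a delayed match, and $q=\sqrt\Gamma$ otherwise. In a match, each entrant has at least $m$ reported replications. So the first three terms of (2) sum to at least $Z_t(g)/2$, and $m\,e_g(a)^2\le Z_t(g)$.

Allowing for one incomplete pair, $|u_a|\le m+6\sqrt{m\ln S}$ on $\Omega$. It follows that $|u_ae_g(a)|\le(mw_t(a)+6\sqrt\Gamma)\sqrt{Z_t(g)}$, and likewise for $b$. Thus, in every batch,
$$\tfrac12Z_t(g)-26q\sqrt{Z_t(g)}\le\tilde{\mathcal L}(g)\le Z_t(g)+26q\sqrt{Z_t(g)} .$$
By (A1), $\tilde{\mathcal L}(g_s)\le\tilde{\mathcal L}(g^\#)+\Gamma\le Cq^2$. Hence $Z_t(g_s)\le Cq^2$, which proves the first claim.

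A delayed match lasts $4m+1\le5m$ batches. Throughout it, $w_t^2(a)$ is at most the novelty of each replication of $a$ in step 3(a), and likewise for $b$. Different matches have different replications. By (A3), the sum of $w_t^2(a)+w_t^2(b)$ over all batches in matches is therefore at most $5\Gamma$. The second claim follows from $m^2\le4\Lambda^2S$. ∎

### A.3 Matches and Tournaments

Let $\rho=1/(12\Lambda)$. A round completed by batch $S$ is *quiet* if the novelties of all its experiments, including the expert's, sum to at most $\rho$. By (A3), at most $12\Lambda\Gamma$ completed rounds are not quiet. Within a round, $Z$ and $w$ without subscripts denote the values at its start.

**Lemma 2.** *In a quiet round, $\sum_tw^2(x_t)\le2\rho$ and $\sum_te_g(x_t)^2\le2\rho Z(g)$ for all $g$, where the sums run over the round.*

*Proof.* Each $\iota_t$ is less than $1$, so $Z_t\le(1+\iota_t)Z_{t-1}$. Throughout the round, $Z_t\le e^\rho Z\le2Z$, and so $w^2(x_t)\le2\iota_t$. Summing gives the first claim, which implies the second. ∎

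Define the optimistic value of a design by
$$U(x;\tau)=\sup_{g\in\mathcal F}\Big\{g(x)-\frac{Z(g)}{2\tau}\Big\}.$$
It is nondecreasing in $\tau>0$. The next lemma is the central step.

**Lemma 3.** *On $\Omega$, let $v$ win a delayed or what-if match between $a$ and $b$ in a quiet round, and put $\lambda=m/\sqrt\pi$. Then*
$$U\Big(v;\frac\lambda{1-6\rho}\Big)\ge U\Big(a;\frac\lambda{1+6\rho}\Big)-\frac{58\,\Gamma}{\rho\lambda}-\frac{\lambda w^2(b)}\rho .$$
*The same holds with $a$ and $b$ exchanged.*

*Proof.* Consider (2) at the moment the winner is named. By Lemma 2, its first three terms sum to a value in $[Z(g),(1+4\rho)Z(g)]$. Its fourth term is at most $2\sqrt{2\Gamma Z(g)}$ in absolute value.

In a delayed match, $|u_a-\lambda|\le3\sqrt{m\Gamma}$ and $m\,e_g(a)^2\le Z(g)$. In a what-if match, $|u_a-\lambda|\le1$ and $e_g(a)^2\le Z(g)$. In both cases $|(u_a-\lambda)e_g(a)|\le3\sqrt{\Gamma Z(g)}$, and likewise for $b$. So, for every $g$,
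$$\big|\tilde{\mathcal L}(g)-Z(g)+2\lambda e_g(a)+2\lambda e_g(b)\big|\le4\rho Z(g)+15\sqrt{\Gamma Z(g)}\le5\rho Z(g)+\frac{57\Gamma}\rho .$$
Also $2\lambda|e_g(b)|\le2\lambda w(b)\sqrt{Z(g)}\le\rho Z(g)+\lambda^2w^2(b)/\rho$. Hence
$$\big|\tilde{\mathcal L}(g)-Z(g)+2\lambda e_g(a)\big|\le6\rho Z(g)+\frac{57\Gamma+\lambda^2w^2(b)}\rho .$$

Let $g'$ be the model behind $v$. For any $g$, (A1) gives $\tilde{\mathcal L}(g')\le\tilde{\mathcal L}(g)+\Gamma$. Apply the last display to both models, divide by $2\lambda$, and add $f^\star(a)$:
$$g'(a)-\frac{(1-6\rho)Z(g')}{2\lambda}\ge g(a)-\frac{(1+6\rho)Z(g)}{2\lambda}-\frac{58\,\Gamma}{\rho\lambda}-\frac{\lambda w^2(b)}\rho .$$
Since $v$ maximizes $g'$, we may replace $g'(a)$ by $g'(v)$. Taking the supremum over $g$ completes the proof. ∎

Fix an entrant $z$ of a tournament. Let $a_1=z$, let $b_\ell$ be the opponent of $a_\ell$, and let $a_{\ell+1}$ be the winner of their match. Let $\bar w_\ell^2$ be the mean of $w^2$ over the survivors at level $\ell$. We say that $z$ has a *fair draw* if $w^2(b_\ell)\le4\Lambda\bar w_\ell^2$ at every level.

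Given the history before the pairing, $b_\ell$ is uniform among the other survivors, so $w^2(b_\ell)$ has conditional mean at most $2\bar w_\ell^2$. By Markov's inequality and a union bound over at most $\Lambda$ levels, the draw is fair with probability at least $1/2$. This does not condition on the round being quiet.

**Lemma 4.** *On $\Omega$, suppose that $z$ has a fair draw in a tournament of size $K$ in a quiet round. Then*
$$f^\star(z)-f^\star(x_0)\le C\Lambda^2\Big(\frac\Gamma{\sqrt E}+\frac{\sqrt E}n+\eta_p\Big),$$
*where $\eta_0=0$, $\eta_1=\Gamma K/n$ and $\eta_2=\sqrt{K/n}$.*

*Proof.* Let $v$ be the last survivor. Both $v$ and $x_0$ are run $n$ times, so Lemma 2 gives $w^2(v),w^2(x_0)\le2\rho/n$. The model $g$ behind $x_0$ has $g(x_0)\ge g(v)$, and $Z(g)\le C\Gamma$ by Lemma 1. Therefore
$$f^\star(v)-f^\star(x_0)\le e_g(x_0)-e_g(v)\le C\sqrt{\Gamma/n}\le C\big(\Gamma/\sqrt E+\sqrt E/n\big).$$
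It remains to bound $f^\star(z)-f^\star(v)$.

In the open protocol, item 2 of $\Omega$ shows that level $\ell$ loses at most $6\sqrt{2^{1-\ell}K\ln S/n}$. These losses sum to at most $C\sqrt{\Lambda K/n}$.

In the other protocols, let $m_1$ be the value of $m$ at level $1$. Level $\ell$ then has $\lambda_\ell=\ell m_1/\sqrt\pi$. For $\ell\le\Lambda-1$ we have $6\rho(2\ell+1)\le1$, which is equivalent to
$$\frac{\lambda_\ell}{1-6\rho}\le\frac{\lambda_{\ell+1}}{1+6\rho}.$$
So Lemma 3 can be chained along $a_1,a_2,\dots,v$. By step 3(a) and Lemma 2, $\sum_\ell\bar w_\ell^2\le2\rho/n$. Since the draw is fair, the total loss along the chain is at most
$$\sum_\ell\Big(\frac{58\,\Gamma}{\rho\lambda_\ell}+\frac{4\Lambda\lambda_\ell\bar w_\ell^2}\rho\Big)\le C\Lambda^2\Big(\frac\Gamma{m_1}+\frac{m_1}n\Big).$$

At the start of the chain, $\tau\ge cm_1$, and taking $g=g^\#$ gives
$$U(z;\tau)\ge f^\star(z)-\sqrt{\Gamma/S}-\Gamma/\tau .$$
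At the end, $\tau\le2\Lambda m_1$, and
$$U(v;\tau)\le f^\star(v)+\sup_{y\ge0}\Big\{w(v)\sqrt y-\frac y{2\tau}\Big\}=f^\star(v)+\frac{\tau w^2(v)}2\le f^\star(v)+\frac{m_1}n .$$
The claim follows from $m_1\le\sqrt E$, $\Gamma/m_1\le\Gamma/\sqrt E+\eta_p$ and $E\le4S$. ∎

### A.4 The Regret Bound

Let $C_1$ be a sufficiently large absolute constant, and choose powers of two
$$M\in(192\Lambda\Gamma,\,384\Lambda\Gamma],\qquad Q\in(C_1\Lambda^6\Gamma^2,\,2C_1\Lambda^6\Gamma^2].$$
These numbers are used only in the analysis.

**Lemma 5.** *Consider an epoch with $E\ge2Q$ that is completed by batch $S$. Outside $\Omega^c$ and an event of probability at most $S^{-2}$, the epoch runs some design of gap at most $\varepsilon(E/Q)$ at least $E/M$ times.*

*Proof.* Consider the $M$ rounds with $T=E/Q$ and $n=E/M$.

Suppose the challenger scores at least $1$ in such a round. Sort its margins of size at least $T^{-1/2}$ as $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$. Since $\sum_{J\le T}1/J\le\Lambda$, some $J$ has $\alpha_{(J)}^p\ge1/(J\Lambda)$. Take the least such $J$, put $\alpha=\alpha_{(J)}$, and let $K$ be the least power of two with $K\ge\max\{2,T/J\}$. Then $K\le T$, and
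$$\alpha\ge T^{-1/2},\qquad K\le2T/J\le2\Lambda T\alpha^p.\tag{3}$$
With probability at least $1-(1-J/T)^K\ge1/2$, the first $K$ shuffled designs include one of margin at least $\alpha$. Let $z$ be the first of these.

Call the round *successful* if $\Delta(x_0)\le\varepsilon(T)$, or if the challenger scores at least $1$, the entrant $z$ exists, and $z$ has a fair draw in the tournament of size $K$. Given the past, each round is successful with probability at least $1/8$. By the Azuma–Hoeffding inequality, at least $M/16$ rounds are successful, except with probability $e^{-M/128}\le S^{-2}$. As $M/16>12\Lambda\Gamma$, one of them is quiet.

Suppose that $\Delta(x_0)>\varepsilon(T)$ in this round. By (3), $1/\sqrt E\le\alpha/\sqrt Q$ and $K/n\le2\Lambda\alpha^pM/Q$. Lemma 4 then gives, in each protocol,
$$\alpha\le C\Lambda^2\alpha\Big(\frac{\Gamma+M}{\sqrt Q}+\frac{\Lambda\Gamma M}Q+\sqrt{\frac{\Lambda M}Q}\Big)\le\frac{C\alpha}{\sqrt{C_1}} .$$
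This is false for large $C_1$. So $\Delta(x_0)\le\varepsilon(T)$, and step 1 runs $x_0$ $n$ times. ∎

*Proof of Theorem 1.* The exceptional events have total probability at most $2/S+\Lambda/S^2$, so they contribute $O(1)$ to the expected regret. We work outside them.

Let batch $s$ lie in epoch $j+1$, where $E_j=4^j\ge2Q$, and let $v_j$ be the design that Lemma 5 provides in epoch $j$. Since $g_s(\hat x_s)\ge g_s(v_j)$, we have $f^\star(v_j)-f^\star(\hat x_s)\le e_{g_s}(\hat x_s)-e_{g_s}(v_j)$. The left side is also at most $2$, and $Z_{2s-2}\ge1$. Hence
$$\Delta(\hat x_s)\le\varepsilon(E_j/Q)+2\sqrt{Z_{2s-2}(g_s)}\Big(\sqrt{\iota_{2s-1}}+\sqrt{M/E_j}\Big).$$

There are at most $\Lambda$ epochs, and epoch $j+1$ has at most $C\Lambda^4E_j$ batches. The first terms therefore sum to at most
$$C\Lambda^5Q\max_{2\le T\le S/Q}T\varepsilon(T).$$
By Cauchy–Schwarz, Lemma 1 and (A3), the second terms sum to at most
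$$C\sqrt{\Lambda^2\Gamma S}\,\sqrt{\Gamma+\Lambda^5M}\le C\Lambda^4\Gamma\sqrt S .$$
The remaining batches lie in epochs with $E<8Q$. They number at most $\min\{S,C\Lambda^4Q\}\le C\Lambda^5\Gamma\sqrt S$, and each has regret at most $2$. Adding the three contributions proves the theorem. ∎

### A.5 The Converse

*Proof of Theorem 2.* We build a challenger with budget $T=4S$. Given $x_0$, it runs the policy for $S$ batches against a dummy expert who always answers $x_0$. It then runs one experiment at each imaginary design that the policy named, and spends any remaining budget at $x_0$.

Let $f^\star\in\mathcal G$ and $\delta=\Delta(x_0)>\max\{12V/S,3/\sqrt S\}$. Suppose, for a contradiction, that the score is below $1$ with probability greater than $1/2$.

*A hard expert.* Put $\alpha(x)=f^\star(x)-f^\star(x_0)$, and define
$$\varphi=\alpha\cdot\mathbf 1\{\alpha\ge T^{-1/2}\},\qquad \mu_0=\min\{f^\star,f^\star(x_0)\}-\varphi .$$
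Consider the greedy GP expert with prior mean $\mu_0$ and kernel $\varphi\otimes\varphi/(4\ln S)$, who breaks ties in favor of $x_0$. Her models are $\mu_0+\theta\varphi$, with penalty $4\theta^2\ln S$. The model with $\theta=2$ is within $T^{-1/2}$ of $f^\star$. By Proposition 1, her complexity is at most $C_0\ln S$.

She recommends $x_0$ whenever her estimate satisfies $\hat\theta\le1$. A real result at a design with $\varphi>0$ has $y-\mu_0=2\varphi+\xi$. So, provided that all imaginary results lie where $\varphi=0$, the ridge formula gives
$$\hat\theta\le1\quad\Longleftrightarrow\quad\sum_{\mathbb D}(\varphi^2+\varphi\xi)\le4\ln S.\tag{4}$$

*She agrees with the dummy.* We show that in the simulation, outside an event of probability at most $1/9$, a score below $1$ forces $\hat\theta\le1$ on every dataset presented.

- If $p=0$, then $\varphi$ vanishes at every real and imaginary design, so $\hat\theta=0$.
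- If $p=1$, then $\sum_t\varphi(x_t)<1$. All $2S$ noise terms are at most $3\sqrt{\ln S}$ in absolute value, except with probability $4S^{-7/2}<1/9$. For every subset of the results, the sum in (4) is then at most $1+3\sqrt{\ln S}\le4\ln S$.
- If $p=2$, then $\sum_t\varphi(x_t)^2<1$, and each notebook is an initial segment of the results. Stop the martingale $\sum_t\varphi(x_t)\xi_t$ just before $\sum_t\varphi(x_t)^2$ would reach $1$. Its variance is at most $1$, so by Doob's inequality it exceeds $3$ with probability at most $1/9$. Otherwise, the sum in (4) is always at most $4$.

Drive the simulation and the true interaction with the same randomness. With probability greater than $1/2-1/9>1/3$, they coincide and the score is below $1$.

*The regret is then large.* On this event, $\hat x_s=x_0$ for all $s$. Since $\delta/2\ge T^{-1/2}$ and $\delta\le2$, fewer than $(2/\delta)^p\le4/\delta^2<S/2$ experiments have margin at least $\delta/2$. Hence $R_S\ge S\delta/4$. This gives $\mathbb ER_S\ge S\delta/12>V$, a contradiction. ∎

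### A.6 Proof of the Rates

The Matérn-$\nu$ RKHS is norm-equivalent to the Sobolev space of order $\nu+d/2$. For non-integer $\nu$, its unit ball lies in a Hölder ball $\mathcal C^\nu$ by Sobolev embedding. It therefore suffices to prove the upper bound in (a) for $\mathcal C^\nu$. Write $\kappa'_p$ for the second entry of the minimum defining $\kappa_p$, so that
$$\frac{\nu-\omega}{2\nu+d}+\frac\omega d=\kappa_p'\Big(1+\frac{p\omega}d\Big).\tag{5}$$

**Lemma 6.** *For large $T$ and any $K\ge1$, at most $T/2$ experiments suffice to list $K$ designs such that, with probability at least $1/2$, one has gap at most*
$$C\sqrt{\ln T}\;T^{-\frac{\nu-\omega}{2\nu+d}}K^{-\omega/d}.$$

*Proof.* Let $x^\star$ maximize $f^\star$. For $\nu\le2$, the claim is trivial if $K<2^d$. Otherwise, list a regular grid that includes the boundary of the cube. Rounding $x^\star$ to this grid changes only its interior coordinates, and when $\nu>1$ the partial derivatives in those coordinates vanish. The gap is therefore at most $CK^{-\nu/d}$.

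For $\nu>2$, share the experiments equally over a grid of spacing $h=1/\lceil T^{1/(2\nu+d)}\rceil$. With probability at least $1/2$, all sample means are within $\zeta=Ch^\nu\sqrt{\ln T}$ of the truth. Choose $\tilde f\in\mathcal C^\nu$ within $\zeta$ of all the means, and put $u=f^\star-\tilde f$.

At any point, the Taylor polynomial of $u$ of degree $k=\lceil\nu\rceil-1\ge2$ is at most $C\zeta$ in absolute value on a surrounding block of $(k+1)^d$ nodes. By rescaling and equivalence of norms on polynomials, $\|\nabla u\|$ and $\|\nabla^2u\|$ are everywhere at most $L:=C\zeta h^{-2}$.

Take a net of $[-1,2]^d$ with at most $K$ points and radius $r\le CK^{-1/d}$. For each net point $z$, list a maximizer $x_z$ of $\tilde f(x)-L\|x-z\|^2$ over the cube. Some $z$ is within $r$ of $x^\star+\nabla u(x^\star)/(2L)$. For this $z$, put $y=x_z-x^\star$. The optimality of $x_z$ and Taylor's theorem give, respectively,
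$$\tilde f(x_z)-\tilde f(x^\star)\ge L\|y\|^2-\langle\nabla u(x^\star),y\rangle-2Lr\|y\|,$$
$$u(x_z)-u(x^\star)\ge\langle\nabla u(x^\star),y\rangle-\tfrac L2\|y\|^2 .$$
Adding them shows that $\Delta(x_z)\le2Lr\|y\|-\frac L2\|y\|^2\le2Lr^2$, as required. ∎

*Proof of Theorem 3.*

**Upper bound in (a).** For large $T$, put $\varepsilon=C'\sqrt{\ln T}\,T^{-\kappa_p}$, $n=\lceil(2/\varepsilon)^p\rceil$ and $K=\lfloor T/(2n)\rfloor\ge cT\varepsilon^p$. The challenger forms the list of Lemma 6 and runs each member $n$ times. By (5), the gap in that lemma is at most $\varepsilon/2$ when $C'$ is large. If $\Delta(x_0)>\varepsilon$, the corresponding member has margin at least $\varepsilon/2\ge T^{-1/2}$, and it alone scores at least $1$. Thus $\varepsilon_p(T)\le\varepsilon$, and Corollary 1 applies.

**Lower bound in (a) when $\kappa_p'<1/2$.** Let $\psi(x)=\exp(1-1/(1-\|x\|^2))$ on the open unit ball, and zero elsewhere. On that ball, $\psi(x)\le1-\|x\|^2/2$. Take $x_0=(1/8,\dots,1/8)$, $h\le1/8$, $H=ch^\nu$ and $0<\delta\le H/2$. For $z$ uniform on $[1/2,3/4]^d$, define
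$$f_0=(H-\delta)\,\psi\Big(\frac{\cdot-x_0}h\Big),\qquad f_z=f_0+H\psi\Big(\frac{\cdot-z}h\Big).$$
These functions lie in $\mathcal G$ for small $c$, because each bump has Hölder and Sobolev norm at most $CHh^{-\nu}$. Under $f_z$, the design $x_0$ has gap $\delta$. Every better design lies within $h\sqrt{2\delta/H}$ of $z$ and has margin at most $\delta$.

Run any challenger on $f_0$, but compute its score using $f_z$. Averaged over $z$, the expected score and the Kullback–Leibler divergence of the law under $f_0$ from that under $f_z$ are at most
$$CT\delta^ph^d(\delta/H)^{d/2}\qquad\text{and}\qquad CTh^dH^2,$$
respectively. Both are at most $1/20$ for the following choices, with small constants:

- for $\nu\ge2$, take $h=cT^{-1/(2\nu+d)}$ and $\delta=cH^{(d+4)/(d+2p)}$;
- for $\nu<2$, take $h=cT^{-1/(d+p\nu)}$ and $\delta=H/2$.

By the inequalities of Markov and Pinsker, there is a $z$ for which the challenger, run on $f_z$, scores at least $1$ with probability at most $1/20+\sqrt{1/40}<1/2$. Hence $\varepsilon_p(T)\ge\delta\ge cT^{-\kappa'_p}$. Theorem 2 then gives $V_p(S)\ge cS^{1-\kappa'_p}$ for large $S$.

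**Lower bound of order $\sqrt S$.** Fix 16 bumps $\psi_i$ of height one with disjoint supports. Use the greedy zero-mean GP expert with kernel $\sum_i\psi_i\otimes\psi_i$, and the objectives $c\psi_i/\sqrt S$. She is the same expert for every $i$, and has complexity $O(\ln S)$.

Under the zero objective, some support receives at most $S/8$ experiments in expectation, and so at most $S/2$ with probability at least $3/4$. The divergence to the corresponding objective is at most $c^2$, so for small $c$ the same event has probability at least $1/2$ there. On that event, $R_S\ge c\sqrt S/2$. This completes (a).

**Part (b).** Let $p\in\{1,2\}$. For $T\ge N$, running every design $\lfloor T/N\rfloor$ times gives radius $\max\{T^{-1/2},(2N/T)^{1/p}\}$. For $T<N$, radius $2$ is trivial. Theorem 1 gives both upper bounds.

For the lower bounds, take $T=4S$, and let the objective be $\delta=c(N/T)^{1/p}$ at one uniformly random design other than $x_0$, and zero elsewhere. Against the zero objective, the average score and divergence are both at most $T\delta^p/(N-1)$. As above, $\varepsilon_p(T)\ge\delta$. Theorem 2 gives $V_2(S)\ge c\sqrt{NS}$, and $V_1(S)\ge cN$ when $N\ge C\sqrt S$. Finally, the $\sqrt S$ bound applies with indicators in place of bumps. ∎

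### A.7 Discussion of Limitations

The delayed protocol works because the expert takes the notebook at face value. It is a temporary form of selective reporting, and an expert who corrects for it falls outside (A1). The what-if protocol conceals nothing, but assumes that she treats imaginary results as she would real ones.

Our expert may change features by refitting within $\mathcal F$, but the pair $(\mathcal F,P)$ is fixed over the horizon. Gupta et al. allow kernels that change freely, and write their expert with a zero prior mean, whereas the experts in Theorem 2 have a nonzero one. That theorem is a worst-case statement, and does not rule out gains for particular experts in the open protocol. We claim no cumulative regret bound for experts who violate Definition 1.

Our bounds match in the exponent of $S$ for experts of polylogarithmic complexity. We do not know whether the factor $\Gamma^2$ in the second term of Theorem 1 is necessary. The logarithmic factors have not been optimized, and the algorithm has not been tested with human participants.
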